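# Necessary and sufficient conditions for vector-valued convexity of the solution operators of two classes of elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Stengl proved that a concave operator with an isotone inverse has a convex inverse. We replace this sufficient condition by a characterization for two classes of second-order Dirichlet problems with distributed sources, on a fixed smooth bounded domain of dimension at least two.

The first class consists of uniquely solvable quasilinear equations and obstacle problems in divergence form. The data are smooth, and the lower-order term grows at most linearly in the gradient, with matching bounds on its derivatives. The solution operator is pointwise convex exactly when two conditions hold: a concave Kirchhoff transformation makes the operator semilinear and concave, and either the solution operator is isotone or the transformed problem is an affine equation. This includes problems to which the earlier theorem applies for no choice of ordering cone on the sources.

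The second class consists of proper, uniformly elliptic, fully nonlinear equations with a globally Lipschitz nonlinearity and a uniform modulus of continuity in space. Here concavity of the operator is equivalent to convexity of the solution operator, and even to convexity of a single one-sided tracking functional.

## 1 Introduction

A non-linear state equation need not make an optimal control problem non-convex. If the state is a pointwise convex function of the control, then every convex increasing cost of the state is convex in the control. It is therefore natural to ask which PDEs and variational inequalities (VIs) have this property.

For the obstacle problem, pointwise convexity goes back to Mignot [Mig76]. The core result of Hintermüller and Stengl [HS21, Theorem 4] derives it for generalized equations $w\in A(y)$ from concavity of $A$ and isotonicity of $A^{-1}$. Christof and Wachsmuth [CW21] prove it for semilinear obstacle-type VIs and deduce Newton differentiability.

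Less is known about converses. The closest result known to us is due to Mukherjee and Panda [MP26, Theorems 4.1 and 4.4] and concerns semilinear equations. They show that a strictly convex reaction destroys the property. Through a large-domain limit, they also show that concavity of the reaction is necessary if convexity and supermodularity are required for all operators and costs in their class. Pighin [Pig20] shows that a two-sided quadratic tracking functional is convex for all targets only if the control-to-state map is affine. For backward stochastic equations, Jiang [Jia08] characterizes convexity in the terminal datum through the generator.

Our main result, Theorem 3, is a necessary and sufficient condition for one given operator on one given domain. It concerns smooth, uniquely solvable quasilinear equations and obstacle problems in divergence form, in dimension $d\ge2$. The lower-order term satisfies the linear growth condition (G) below, while the flux may have any growth. The class contains smooth versions of the state equations in [CT09]. The theorem says that there is exactly one source of convexity besides the mechanism of [HS21] and affine equations, namely a concave change of the unknown. Theorem 9 removes the growth condition and the divergence structure when convexity is required locally on all small balls. Theorem 12 treats proper, uniformly elliptic, globally Lipschitz fully nonlinear operators, which may be non-smooth.

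Several tools are classical: the Kirchhoff transformation, oscillating test functions as in the Legendre–Hadamard condition, and logarithmic cut-offs for Green weights (cf. [DFP14]). The construction in Theorem 12 is an elementary variant of Alberti's Lusin-type construction [Alb91].

Section 2 collects linear preliminaries. Section 3 treats quasilinear problems and gives applications. Section 4 treats fully nonlinear equations and the convexity of an associated control problem.

## 2 Notation and preliminaries

Throughout, $d\ge2$, $q\in(d,\infty)$, and $\Omega\subset\mathbb R^d$ is bounded, open and connected with $C^\infty$ boundary. For such a domain $U$ let $Y(U):=W^{2,q}(U)\cap W^{1,q}_0(U)$, which embeds compactly into $C^1(\overline U)$. Put $Y:=Y(\Omega)$ and $W:=L^q(\Omega)$. Subscripts denote partial derivatives where appropriate, and repeated indices are summed.

Let $K$ be the cone of non-negative functions. An operator $S$ is *$K$-convex* if
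$$S(tw_1+(1-t)w_0)\le tS(w_1)+(1-t)S(w_0)\qquad(0<t<1),$$
and *isotone* if $w_0\le w_1$ implies $S(w_0)\le S(w_1)$.

In these terms, [HS21, Theorem 4] reads as follows. Let $K_W\subset W$ be a closed convex cone, and suppose that
$$tA(y_1)+(1-t)A(y_0)\subset A(ty_1+(1-t)y_0)-K_W .$$
If $A^{-1}$ is single-valued on all of $W$ and $w_1-w_0\in K_W$ implies $A^{-1}(w_1)\ge A^{-1}(w_0)$, then $A^{-1}$ is $K$-convex.

Consider $L=-a(x):D^2+B(x)\cdot\nabla+B_0(x)$, with $a$ continuous and positive definite on $\overline U$ and $B,B_0\in L^q(U)$. By [GT01, Theorem 9.15] and compactness, $L:Y(U)\to L^q(U)$ is Fredholm of index zero. The next two facts are standard, and short proofs are in the appendix.

**Lemma 1.** *Let $L$ be an isomorphism with coefficients in $C^\infty(\overline U)$, and let $0\in U$. Define the Green function $g$ with pole $0$ by $(L^{-1}f)(0)=\int_Ugf\,dx$. Let $\Gamma$ be the usual even fundamental solution of $-a(0):D^2$. Then $g$ is smooth on $\overline U\setminus\{0\}$ and vanishes on $\partial U$. Near $0$,*
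$$|D^k(g-\Gamma-c_0)(x)|\le C|x|^{5/2-d-k},\qquad k=0,1,2, \tag{1}$$
*with a constant $c_0$ that is zero for $d\geq3$. In particular, $g>0$ near $0$.*

**Lemma 2.** *Let $L$ be an isomorphism with bounded coefficients. Then $L^{-1}$ is isotone if and only if there is $u\in Y(U)$ with $u\ge0$, $Lu\ge0$ and $Lu\ne0$. Among such operators, isotonicity of the inverse is both open and closed with respect to the operator norm.*

## 3 Vector-valued convexity for quasilinear PDEs and VIs

Consider
$$A(y):=-\operatorname{div}\alpha(x,y,\nabla y)+b(x,y,\nabla y),$$
where $\alpha$ and $b$ are $C^\infty$ functions of $(x,r,p)\in\overline\Omega\times\mathbb R\times\mathbb R^d$. The symmetric part $a$ of $\alpha_p$ is assumed positive definite at every point. With $c:=b-\operatorname{div}_x\alpha-\alpha_r\cdot p$ we have
$$A(y)=-a(x,y,\nabla y):D^2y+c(x,y,\nabla y), \tag{2}$$
and $A:Y\to W$ is smooth. The growth condition is
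$$|D_x^i\,\partial_r^j\,D_p^k\,b(x,r,p)|\le C(1+|p|)^{1-k}\quad\text{for } i+j+k\le3, \tag{G}$$
locally uniformly in $r$. It holds for all smooth terms $b_0(x,r)+b_1(x,r)\cdot p+b_2(x,r)\sqrt{1+|p|^2}$.

Let either $\psi\equiv-\infty$, or $\psi\in C^\infty(\overline\Omega)$ with $\psi<0$. Smooth obstacles that are negative only on $\partial\Omega$ reduce to this case by a translation of $y$. Given $w\in W$, we seek $y\in Y$ with
$$y\ge\psi,\qquad A(y)\ge w,\qquad A(y)=w\ \text{ a.e. on }\{y>\psi\}. \tag{GE}$$
This is the equation $A(y)=w$ in the first case and the obstacle problem in the second.

We associate with $A$ the Kirchhoff transformation $\beta$ given by
$$M(x):=a(x,0,0),\qquad m(x,r):=\frac{\operatorname{tr}a(x,r,0)}{\operatorname{tr}M(x)}>0,\qquad\beta(x,r):=\int_0^rm(x,t)\,dt .$$
Define a smooth function $h=h(x,s,p)$ by
$$h(x,\beta,\beta_x+mp):=c(x,r,p)+M:(\beta_{xx}+2m_x\otimes p+m_r\,p\otimes p), \tag{3}$$
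where $\beta$, $m$ and their derivatives are evaluated at $(x,r)$. Wherever $a=mM$, the chain rule gives
$$A(y)=\widetilde A(v):=-M:D^2v+h(x,v,\nabla v),\qquad v=\beta(x,y). \tag{4}$$

**Theorem 3.** *Assume (G), and suppose that (GE) has a unique solution $S(w)\in Y$ for every $w\in W$. Then $S$ is $K$-convex if and only if the following three conditions hold.*

- **(C1)** *$a(x,r,p)=m(x,r)M(x)$ and $m_r(x,r)\le0$ whenever $r\ge\psi(x)$.*
- **(C2)** *For every $x$, the function $h(x,\cdot,\cdot)$ is concave on $\{\beta(x,r):r\ge\psi(x)\}\times\mathbb R^d$.*
- **(C3)** *$S$ is isotone, or $\psi\equiv-\infty$ and $h(x,\cdot,\cdot)$ is affine for every $x$.*

*Proof of sufficiency.* This is the argument of [HS21], carried out in the variable $v$. Let $y_j=S(w_j)$ and $w_t=tw_1+(1-t)w_0$. Define $y_t\in Y$ by
$$\beta(x,y_t)=t\beta(x,y_1)+(1-t)\beta(x,y_0).$$
Then $y_t\ge\psi$, so $S(A(y_t))=y_t$. Since $\beta(x,\cdot)$ is increasing and concave, $y_t\le ty_1+(1-t)y_0$. By (4) and (C2),
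$$A(y_t)\ge tA(y_1)+(1-t)A(y_0)\ge w_t,$$
with equality throughout in the second case of (C3). In both cases $S(w_t)\le y_t$. □

Necessity is proved in Subsections 3.1–3.3.

### 3.1 A second-order condition

Write $L_y:=DA(y)$ and $Y^\circ:=\{y\in Y:y>\psi\text{ on }\overline\Omega\}$.

**Definition 4.** Let $U\subseteq\Omega$ be a smooth domain and let $y\in C^\infty(\overline U)$ with $y>\psi$. The pair $(U,y)$ is *admissible* if $L_y:Y(U)\to L^q(U)$ is an isomorphism and
$$L_y^{-1}D^2A(y)(z,z)\le0\qquad\text{for all }z\in C_c^\infty(U). \tag{5}$$

**Lemma 5.** *Let (GE) be uniquely solvable and $S$ be $K$-convex. Then $L_y$ is an isomorphism for every $y\in Y^\circ$, and $(\Omega,y)$ is admissible for every smooth $y\in Y^\circ$. If $\psi$ is finite, then $S$ is isotone.*

*Proof.* The sets $W_n=\{w:\|S(w)\|_Y\le n\}$ are closed. Indeed, a bounded sequence of solutions has a subsequence converging weakly in $Y$ and strongly in $C^1(\overline\Omega)$, and (GE) passes to the limit. By Baire's theorem some $W_n$ contains a ball, with center $w_0$, say. The inequalities
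$$2S(w)-S(w-f)\le S(w+f)\le\tfrac12S(w_0+2f)+\tfrac12S(2w-w_0)$$
show that the convex functions $w\mapsto S(w)(x)$ are locally bounded, uniformly in $x$. Hence $S:W\to C(\overline\Omega)$ is locally Lipschitz.

Let $y\in Y^\circ$ and $L_yz=0$. Then $tz=S(A(y+tz))-S(A(y))=o(t)$, so $z=0$. Thus $L_y$ is an isomorphism, and $S$ is smooth near $A(y)$ by the inverse function theorem. Differentiating $S(A(y+tz))=y+tz$ twice gives
$$D^2S(A(y))(L_yz,L_yz)=-L_y^{-1}D^2A(y)(z,z). \tag{6}$$
This proves (5).

Now let $\psi$ be finite, and let $f\in W$ be non-negative with compact support. Choose $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\operatorname{supp}f$, and put $y=\chi\psi$. Then $S(A(y)-tf)=y$ for all $t\ge0$. For $t>1$, convexity yields
$$S(w-f)\le\frac yt+\Big(1-\frac1t\Big)S\Big(\frac{tw-A(y)}{t-1}\Big).$$
Letting $t\to\infty$ gives $S(w-f)\le S(w)$. By density this holds for all $f\ge0$. □

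Every triple $(x_0,r_0,p_0)$ with $x_0\in\Omega$ and $r_0>\psi(x_0)$ equals $(x_0,y(x_0),\nabla y(x_0))$ for some smooth $y\in Y^\circ$. To see this, multiply an affine function by a cut-off with small support.

### 3.2 The principal part

This subsection uses only the form (2). For $v=\beta(x,y)$ put
$$\Lambda_v:=-M:D^2+h_p\cdot\nabla+h_s,\qquad Q_v(z):=h_{ss}z^2+2z\,h_{sp}\cdot\nabla z+h_{pp}\nabla z\cdot\nabla z,$$
with the derivatives of $h$ evaluated at $(x,v,\nabla v)$.

**Lemma 6.** *Suppose that for each $x_0\in\Omega$, $r_0>\psi(x_0)$ and $p_0\in\mathbb R^d$ there is an admissible pair $(U,y)$ with $x_0\in U$, $y(x_0)=r_0$ and $\nabla y(x_0)=p_0$. Then (C1) holds. Moreover, for every admissible pair, $\Lambda_v:Y(U)\to L^q(U)$ is an isomorphism and*
$$\Lambda_v^{-1}Q_v(z)\le0\qquad\text{for all }z\in C_c^\infty(U). \tag{7}$$

*Proof.* Fix such a pair and take $x_0=0$. In Steps 1 and 2, $g$ is the Green function of $L_y$ with pole $0$. We have
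$$-D^2A(y)(z,z)=2(a^{ij}_{p_k}z_k+a^{ij}_rz)z_{ij}+O(|\nabla z|^2+z^2),$$
and by (5) the integral of this expression against $g$ is non-negative.

*Step 1: $a$ does not depend on $p$.* The identity $2z_kz_{ij}=\partial_i(z_jz_k)+\partial_j(z_iz_k)-\partial_k(z_iz_j)$ gives
$$2a^{ij}_{p_k}z_kz_{ij}=\operatorname{div}\big(T(x,\nabla z)\big)+O(|\nabla z|^2),\qquad T^l(x,e):=\big(2a^{lj}_{p_k}-a^{jk}_{p_l}\big)e_je_k .$$
Take $z=\zeta(x/\varepsilon)$ with $\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\})$. By (1), the divergence contributes
$$-\varepsilon^{-1}\Big(\int\nabla\Gamma\cdot T(0,\nabla\zeta)\,dx+o(1)\Big),$$
while all other terms contribute $O(|\log\varepsilon|)$. So the last integral is non-positive. It changes sign when $\zeta$ is replaced by $\zeta(-\,\cdot)$, because $\nabla\Gamma$ is odd. Hence it vanishes for every $\zeta$.

For $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, add the resulting identities for
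$$\zeta=n^{-1}\chi\cos(ne\cdot x)\quad\text{and}\quad\zeta=n^{-1}\chi\sin(ne\cdot x), \tag{8}$$
and let $n\to\infty$. This gives $\int\chi^2\,\nabla\Gamma\cdot T(0,e)\,dx=0$. Since $\nabla\Gamma$ takes every direction, $T(0,e)=0$ for all $e$. Polarization yields
$$a^{lj}_{p_k}+a^{lk}_{p_j}-a^{jk}_{p_l}=0 .$$
Exchanging $l$ and $j$ and adding, we find $a_p(0,r_0,p_0)=0$. As the triple was arbitrary, $a=a(x,r)$ for $r>\psi(x)$.

*Step 2: $a_r$ is a multiple of $a$.* After a linear change of coordinates, $a(0,r_0)=I$. Put $N(x):=a_r(x,y(x))$. Since $2zN:D^2z=N:D^2(z^2)-2N\nabla z\cdot\nabla z$, integration by parts gives
$$0\le\int\partial_i\partial_j(gN^{ij})\,z^2+C|g|\,(|\nabla z|^2+z^2)\,dx$$
for $z$ compactly supported in a small punctured ball about $0$.

Write $x=e^{-t}\theta$ with $|\theta|=1$ and $t>t_0\ge1$. Let $\ell(t):=t$ if $d=2$, and $\ell(t):=1$ if $d\ge3$. By (1), $|g|\le C|x|^{2-d}\ell(t)$ and
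$$\partial_i\partial_j(gN^{ij})=|x|^{-d}k(\theta)+O(|x|^{1/2-d}),\qquad k(\theta):=\frac{d\,N(0)\theta\cdot\theta-\operatorname{tr}N(0)}{|\mathbb S^{d-1}|}.$$
The function $k$ has mean zero on the sphere, and
$$0\le\iint kz^2+C\ell\,(z_t^2+|\nabla_\theta z|^2)+Ce^{-t/2}z^2\,d\theta\,dt .$$
Insert $z=\chi(t)\big(1-\tau k(\theta)/\ell(t)\big)$ with $\chi\in C_c^\infty((t_0,\infty);[0,1])$ and $0<\tau\le1$. We obtain
$$\big(2\tau\|k\|_{L^2}^2-C\tau^2\big)\int\frac{\chi^2}{\ell}\,dt\le C\int\ell\,\chi_t^2\,dt+C .$$
The variable $\xi:=\int_{t_0}^tdt'/\ell(t')$ ranges over $(0,\infty)$ in every dimension. In it, the two integrals are $\int\chi^2d\xi$ and $\int\chi_\xi^2d\xi$. The first can be made arbitrarily large while the second stays bounded. Taking $\tau$ small, we conclude that $k=0$.

Thus $a_r(0,r_0)$ is a scalar multiple of $a(0,r_0)$. Integrating in $r$ and taking traces gives $a=mM$ for $r>\psi(x)$, and by continuity for $r\geq\psi(x)$.

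*Step 3: separation of $\beta$ and $h$.* Differentiating (4), with $m=m(x,y)$, gives
$$L_yz=\Lambda_v(mz),\qquad L_y^{-1}D^2A(y)(z,z)=m^{-1}\big(m_rz^2+\Lambda_v^{-1}Q_v(mz)\big). \tag{9}$$
So $\Lambda_v$ is an isomorphism. Let $g$ now be its Green function, with pole at an arbitrary point of $U$, taken to be $0$. Applying (5) to $z/m$, we get
$$\frac{m_r}{m^2}(0,y(0))\,z(0)^2+\int gQ_v(z)\,dx\le0 .$$
Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $\chi_n:=\chi(\xi/n)$, with $\xi$ as in Step 2. Then $\chi_n=1$ near $0$, and
$$\int|g|\,(|\nabla\chi_n|^2+\chi_n^2)\,dx\to0 .$$
Testing with $\chi_n$ gives $m_r(0,y(0))\le0$. Testing with $(1-\chi_n)z$ gives $\int gQ_v(z)\,dx\le0$, which is (7). □

### 3.3 The lower-order part

In this subsection the assumptions of Theorem 3 hold and $S$ is $K$-convex. By Lemmas 5 and 6, (C1) holds, and (7) holds on $\Omega$ for every smooth element of the convex set
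$$V:=\{\beta(\cdot,y):y\in Y^\circ\}\subset Y .$$
Let $\mathcal O:=\{(x,\beta(x,r)):x\in\Omega,\ r>\psi(x)\}$.

Inequality (7) is an integral condition. To make it pointwise, we would like to cut off $z$ at no cost. We will do this in a thin layer where $v$ is very steep, so we first study $h$ for large gradients.

**Lemma 7.** *On $\mathcal O\times\mathbb R^d$ the function $h$ is concave in $p$, and it satisfies (G) locally uniformly on $\mathcal O$. The limit*
$$h^\infty(x,s,p):=\lim_{R\to\infty}R^{-1}h(x,s,Rp)$$
*exists in $C^2_{\rm loc}(\mathcal O\times(\mathbb R^d\setminus\{0\}))$ and is positively homogeneous of degree one in $p$.*

*Proof.* Insert the functions (8) into (7). This gives $\int g\chi^2h_{pp}e\cdot e\,dx\le0$. Since $g>0$ near its arbitrary pole, $h_{pp}\le0$.

By (C1), the symmetric part of $\alpha_p$ is independent of $p$. So $\alpha^i_{p_jp_k}$ is skew in $(i,j)$ and symmetric in $(j,k)$, and therefore vanishes. Hence
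$$\alpha=(mM+Z(x,r))p+\alpha_0(x,r)\quad\text{with $Z$ skew-symmetric.}$$
Consequently $c=b-m_rMp\cdot p$ up to a smooth function affine in $p$. The quadratic terms in (3) cancel, and the right-hand side of (3) is $b$ plus a smooth function affine in $p$. The substitution $(r,p)\mapsto(\beta,\beta_x+mp)$ is affine in $p$, so (G) carries over to $h$ by the chain rule.

By concavity and (G), the quotient $R^{-1}(h(x,s,Rp)-h(x,s,0))$ is monotone and bounded for $R\geq1$. Thus the limit exists pointwise and is homogeneous. By (G), the functions $R^{-1}h(x,s,Rp)$ are locally bounded in $C^3$ on $\{p\ne0\}$. The Arzelà–Ascoli theorem gives convergence in $C^2_{\rm loc}$. □

For smooth $v\in V$, Fredholm theory and elliptic regularity show that $\Lambda_v:H^1_0(\Omega)\to H^{-1}(\Omega)$ is also an isomorphism.

**Lemma 8.** *Let $v\in V$ be smooth, $z\in C^\infty(\overline\Omega)$ and $\sigma\in\{1,-1\}$. Let $D\Subset\Omega$ be a ball with outer normal $\nu$ and surface measure $dS$. Then $\Lambda_v^{-1}f_\sigma\le0$, where*
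$$f_\sigma:=\mathbb 1_DQ_v(z)-\sigma z^2\,h^\infty_s(x,v,\sigma\nu)\,dS\in H^{-1}(\Omega).$$

*Proof.* Extend $\nu$ radially. Homogeneity gives $h^\infty_{pp}\nu\cdot\nu=0$ and $h^\infty_{sp}\cdot\nu=\sigma h_s^\infty$ at $p=\sigma\nu$. By Lemma 7,
$$\omega(R):=R\,\sup\big|h_{pp}(x,s,\nabla v(x)+\sigma R\nu)\,\nu\cdot\nu\big|\to0\qquad(R\to\infty).$$
The supremum runs over $x$ in a fixed small neighborhood of $\partial D$ and $s$ in a fixed small neighborhood of $v(x)$. Set
$$\eta:=(\omega(R)+R^{-1})^{1/2},\qquad\delta:=\eta/R,\qquad\chi:=\big(1-\operatorname{dist}(\cdot,D)/\delta\big)^+,\qquad v_R:=v-\sigma\eta\chi .$$
On the shell $\Sigma:=\{0<\operatorname{dist}(\cdot,D)<\delta\}$ we have $\nabla v_R=\nabla v+\sigma R\nu$. Off the shell, $\nabla v_R=\nabla v$. Integrating the trace inequality over spheres gives
$$\|u\|_{L^2(\Sigma)}\le C\delta^{1/2}\|u\|_{H^1(\Omega)}. \tag{10}$$

*Step 1: the operators converge.* Off $\Sigma$, the coefficients of $\Lambda_{v_R}-\Lambda_v$ are $O(\eta)$. On $\Sigma$, the first-order coefficient is $O(1)$ and the zeroth-order coefficient is $O(R)$, by Lemma 7. Hence (10) yields
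$$\|\Lambda_{v_R}-\Lambda_v\|_{H^1_0\to H^{-1}}\le C(\eta+\delta^{1/2}+R\delta)\to0 .$$
In particular, $\Lambda_{v_R}$ is invertible for large $R$.

For fixed large $R$, apply (7) with $\chi$ replaced by its mollifications, both in $v_R$ and in $\chi z$. As the mollification parameter tends to zero, the coefficients and right-hand sides converge in $L^q$. Therefore
$$\Lambda_{v_R}^{-1}Q_{v_R}(\chi z)\le0 . \tag{11}$$

*Step 2: the right-hand sides converge.* On $D$, $Q_{v_R}(\chi z)\to Q_v(z)$ uniformly. On $\Sigma$ we have $\nabla(\chi z)=\chi\nabla z-z\nu/\delta$, and the three terms of $Q_{v_R}(\chi z)$ behave as follows:

- the $h_{ss}$ term is $O(R)=O(\eta/\delta)$;
- the $h_{pp}$ term is $O\big(\omega(R)/(R\delta^2)+1/(R\delta)\big)=o(1/\delta)$;
- the mixed term is $-2\delta^{-1}\chi z^2\,h_{sp}\cdot\nu+O(1)$.

Thus, uniformly on $\Sigma$,
$$Q_{v_R}(\chi z)=-\frac{2\chi}{\delta}\,\sigma z^2h^\infty_s(x,v,\sigma\nu)+o(1/\delta).$$
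The integral of $2\chi/\delta$ across the shell is $1$, so $Q_{v_R}(\chi z)\to f_\sigma$ as distributions. By (10) this family is bounded in $H^{-1}$, so it converges weakly there. Passing to the limit in (11) proves the claim. □

*Proof of necessity in Theorem 3.* Condition (C1) is already established.

*Step 1: $h_s^\infty=0$.* Let $v\in V$ be smooth, let $0$ be an arbitrary point of $\Omega$, and let $g$ be the Green function of $\Lambda_v$ with pole $0$. If $0\notin\partial D$, we may evaluate Lemma 8 at $0$; this is justified by mollifying $dS$ and using interior estimates. The result is
$$\int_DgQ_v(z)\,dx\le\sigma\int_{\partial D}gz^2h_s^\infty(x,v,\sigma\nu)\,dS . \tag{12}$$
Take $z=1$ and $D=B_\rho(\rho e)$ with $|e|\ne1$. Put
$$\kappa(\nu):=h^\infty_s(0,v(0),\nu),\qquad P(e):=\int_{\mathbb S^{d-1}}\Gamma(e+\nu)\kappa(\nu)\,d\nu .$$
By (1),
$$g(\rho(e+\nu))=\rho^{2-d}\big(\Gamma(e+\nu)+c_\rho+O(\rho^{1/2})\big).$$
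Here $c_\rho=0$ for $d\ge3$, and $c_\rho=c_0+c_1|\log\rho|$ with $c_1>0$ for $d=2$. The left-hand side of (12) is $O(\rho^2|\log\rho|)$. Divide by $\rho$, and use that $h^\infty_s$ is $C^1$ and $\Gamma$ is even. This gives
$$\liminf_{\rho\to0}\ \sigma\Big(P(\sigma e)+c_\rho\int\kappa\,d\nu\Big)\ge0 .$$
Using this for $(\sigma,e)=(1,e)$ and $(-1,-e)$ shows that $P(e)+c_\rho\int\kappa\,d\nu\to0$. If $d=2$, this first forces $\int\kappa\,d\nu=0$. In every dimension it follows that $P=0$ off the unit sphere.

Now $P$ is the single layer potential of $\kappa(-\,\cdot)$. Applying $-M(0):D^2$ in the sense of distributions gives $\kappa=0$. Since the pole and $v(0)$ were arbitrary, $h_s^\infty=0$.

*Step 2: (C2).* Lemma 8 now reads
$$\Lambda_v^{-1}\big(\mathbb 1_DQ_v(z)\big)\le0 . \tag{13}$$
Evaluate this at the center $x_0$ of a small ball $D$ on which the Green function with pole $x_0$ is positive. Shrinking $D$ gives $Q_v(z)(x_0)\le0$. The values and gradients of $v$ and $z$ at $x_0$ are arbitrary, subject to $(x_0,v(x_0))\in\mathcal O$. Together with continuity, this proves (C2).

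*Step 3: (C3).* By Lemma 5 we may assume $\psi\equiv-\infty$. Suppose that some $h(x,\cdot,\cdot)$ is not affine. Then there are smooth $v$, $z$ and a ball $D$ with $Q_v(z)<0$ on $D$. By (13), the function $u:=-\Lambda_v^{-1}(\mathbb 1_DQ_v(z))$ satisfies the criterion of Lemma 2. So $\Lambda_v^{-1}$ is isotone for this $v$.

By Lemma 5 and (9), $\Lambda_v$ is an isomorphism for every $v\in V$, and it depends continuously on $v$. As $V$ is connected, Lemma 2 shows that all the operators $\Lambda_v^{-1}$ are isotone.

Finally, let $A(y_1)\ge A(y_0)$ and $v_j=\beta(\cdot,y_j)$. By (C2),
$$\Lambda_{v_0}(v_1-v_0)\ge\widetilde A(v_1)-\widetilde A(v_0)\ge0 .$$
Hence $v_1\ge v_0$, and so $y_1\ge y_0$. □

### 3.4 A local version without growth conditions

Let $\psi\equiv-\infty$, and let $A$ be any operator of the form (2) with smooth $c$ and smooth, symmetric, positive definite $a$. We assume no divergence structure, growth condition or global solvability.

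For $y\in C^\infty(\overline\Omega)$ and a sufficiently small ball $D=B_\rho(x_0)$, the maximum principle holds for $L_y$ on $D$. By the inverse function theorem, the problem
$$A(\tilde y)=w\ \text{ in }D,\qquad\tilde y=y\ \text{ on }\partial D$$
has a smooth local solution operator $S_{y,D}$ near $w=A(y)$ in $L^q(D)$.

**Theorem 9.** *The following are equivalent.*

1. *For all $y\in C^\infty(\overline\Omega)$, all $x_0\in\Omega$ and all sufficiently small $\rho$, the operator $S_{y,D}$ is $K$-convex in a neighborhood of $A(y)$.*
2. *Conditions (C1) and (C2) hold.*

*Proof.* Assume 2. For small $\rho$, the operator $\Lambda_v^{-1}$ on $D$ is isotone, and by Lemma 2 this persists for nearby $v$. By (6) and (9), the second derivative of $S_{y,D}$ is non-negative near $A(y)$.

Assume 1. The pairs $(D,y)$ are admissible by (6). Lemma 6 gives (C1) and
$$\int_DgQ_v(z)\,dx\le0\qquad\text{for }z\in C_c^\infty(D),$$
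where $g\ge0$ is the Green function of $\Lambda_v$ on $D$ with pole $x_0$.

Near $\partial D$ we have $g\le C\operatorname{dist}(\cdot,\partial D)$. With $\chi$ as in Step 3 of Lemma 6, put $\chi_n:=\chi(-n^{-1}\log\operatorname{dist}(\cdot,\partial D))$. Then $\int_Dg(|\nabla\chi_n|^2+\chi_n^2)\,dx\to0$. Testing with $(1-\chi_n)z$ extends the inequality to all $z\in C^\infty(\overline D)$. Letting $\rho\to0$ gives $Q_v(z)(x_0)\le0$, hence (C2). □

### 3.5 Applications

For autonomous operators the characterization is explicit.

**Corollary 10.** *Let $A(y)=-\operatorname{div}\alpha(y,\nabla y)+\Phi(y)$ be smooth and elliptic, with $\Phi'\ge0$, and let $A:Y\to W$ be bijective. Then $A^{-1}$ is $K$-convex if and only if*
$$A(y)=-M:D^2\beta(y)+e\cdot\nabla\beta(y)+\Phi(y),$$
*where $M$ is a constant positive definite matrix, $e\in\mathbb R^d$, $\beta'>0$, and both $\beta'$ and $\Phi'/\beta'$ are non-increasing.*

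*Proof.* Under (C1), the computation in Lemma 7 gives $h(s,p)=e(s)\cdot p+\Phi(\beta^{-1}(s))$. This is concave exactly when $e$ is constant and $\Phi\circ\beta^{-1}$ is concave. In that case isotonicity follows from $\Phi'\ge0$ and the maximum principle. Now apply Theorem 3. □

In particular, whenever they are bijective, smooth non-degenerate regularizations of the $p$-Laplacian with $p\ne2$ do not have a convex inverse. Neither does $-\Delta y+\operatorname{div}f(y)$ with non-affine $f$.

The theorem of [HS21] allows any cone $K_W$, so one may ask whether a suitable cone already accounts for the Kirchhoff transformation. It does not.

**Example 11.** Let $\beta(r)=r+1-e^{-r}$. Let $h$ be smooth and concave, with $h=0$ on $[-1,\infty)$ and $h'>0$ on $(-\infty,-1)$. Put
$$A(y)=-\Delta\beta(y)+h(\beta(y)).$$
Then $A:Y\to W$ is bijective, since the equation for $v=\beta(y)$ is semilinear and monotone. By Corollary 10, $A^{-1}$ is $K$-convex.

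Suppose that the hypotheses of [HS21, Theorem 4] held for some closed convex cone $K_W\subset W$, and fix $0\ne z\in C_c^\infty(\Omega)$. Concavity gives
$$f:=-D^2A(0)(z,z)=-\Delta(z^2)\in K_W .$$
Isotonicity then gives $\Lambda_v^{-1}f\ge0$ for every $v\in Y$, where $\Lambda_v=-\Delta+h'(v)$. But if $v=-2$ on $\operatorname{supp}z$, then
$$\Lambda_v^{-1}f=z^2-\Lambda_v^{-1}\big(h'(v)z^2\big),$$
which is negative on $\Omega\setminus\operatorname{supp}z$ by the strong maximum principle. So no such cone exists.

## 4 Convex optimization problems involving fully nonlinear equations

Write $j^2y:=(y,\nabla y,D^2y)$, and let $A(y):=F(x,j^2y)$, where $F$ is a function of $x\in\overline\Omega$ and $J=(r,p,X)$, with $X$ symmetric. We assume $F(x,0)=0$ and, for some $\lambda>0$ and some modulus of continuity $\varpi$,
$$\begin{aligned}|F(x,J)-F(x,J')|&\le C|J-J'|,\\ |F(x,J)-F(x',J)|&\le\varpi(|x-x'|)\,|J|,\\ F(x,r+s,p,X-Z)&\ge F(x,r,p,X)+\lambda\operatorname{tr}Z\qquad(s\ge0,\ Z\ge0).\end{aligned} \tag{F}$$
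This covers proper, uniformly elliptic Isaacs operators with bounded equicontinuous coefficients. It also covers $-\Delta y+\Phi(y)$ with $\Phi$ Lipschitz and non-decreasing and $\Phi(0)=0$.

We use three known facts.

- For $w\in C(\overline\Omega)$, the problem $A(y)=w$, $y|_{\partial\Omega}=0$ has a viscosity solution in $C(\overline\Omega)$ [CKLS99, Theorem 1.1]. Let $S(w)$ be any one of them.
- For $u\in C^2(\overline\Omega)$ vanishing on $\partial\Omega$, the Aleksandrov–Bakelman–Pucci estimate [CCKS96, Proposition 2.12] gives
$$u-S(w)\le C\,\|(A(u)-w)^+\|_{L^d(\Omega)}, \tag{14}$$
and likewise with both differences reversed. The constant is independent of $u$ and $w$. In particular, $S(A(u))=u$.
- If $F(x,\cdot)$ is concave for all $x$, then the solution is unique, belongs to $Y$ and solves the equation a.e. [Win09, Theorem 4.6], [CCKS96, Proposition 2.9].

**Theorem 12.** *Assume (F). Fix a non-zero finite Borel measure $\mu\ge0$ on $\Omega$, a non-empty open set $\Omega_o\subseteq\Omega$, a target $y_d\in L^2(\Omega_o)$ and $\gamma\ge0$. The following are equivalent.*

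1. *$F(x,\cdot)$ is concave for every $x$.*
2. *$S$ is $K$-convex on $C(\overline\Omega)$.*
3. *The functional $w\mapsto\int_\Omega S(w)\,d\mu$ is convex on $C(\overline\Omega)$.*
4. *The reduced objective*
$$\mathcal J(w):=\frac12\int_{\Omega_o}\big((S(w)-y_d)^+\big)^2dx+\frac\gamma2\int_\Omega w^2\,dx$$
*is convex on $C(\overline\Omega)$.*

*Proof.* If 1 holds, then a convex combination of strong solutions is a strong supersolution, and the maximum principle gives 2. Clearly 2 implies 3 and 4. We assume that 1 fails and show that both 3 and 4 fail. Put
$$E(x,J,Z):=\tfrac12F(x,J+Z)+\tfrac12F(x,J-Z)-F(x,J).$$
By continuity, $E(x_0,J_0,Z_0)>0$ for some $x_0\in\Omega$ and jets $J_0,Z_0$. Choose a ball $B'\Subset\Omega$ about $x_0$ with $\Omega_o\not\subset\overline{B'}$, and $z\in C_c^\infty(B')$ with $j^2z(x_0)=Z_0$. There are $c_*>0$ and a ball $B\Subset B'$ such that $E(x,J_0,j^2z(x))>c_*$ on $B$.

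*Step 1: a state with almost non-negative defect.* For all $x$ and $Z$ we have $\sup_JE(x,J,Z)\ge0$. Otherwise the second differences of $n\mapsto F(x,nZ)$ would be uniformly negative, which contradicts the Lipschitz bound.

Let $0<\varepsilon<1$. For each $x\in B'\setminus\partial B$ there is therefore a quadratic polynomial $\pi$ with
$$E(\cdot,j^2\pi,j^2z)>c_*\mathbb 1_B-\varepsilon\quad\text{near }x .$$
By Vitali's theorem, finitely many disjoint closed balls in $B'$, each carrying such a polynomial, cover $B'$ up to measure $\varepsilon$. Choose $y_\varepsilon\in C_c^\infty(B')$ equal to these polynomials on these balls. Whatever $y_\varepsilon$ does elsewhere, $|E(\cdot,j^2y_\varepsilon,j^2z)|\le C|j^2z|$. Hence
$$\big\|\big(c_*\mathbb 1_B-E(\cdot,j^2y_\varepsilon,j^2z)\big)^+\big\|_{L^d(\Omega)}\le C\varepsilon^{1/d}. \tag{15}$$

*Step 2: a barrier independent of the state.* By [FI96, Lemma 1.1] there is $\vartheta\in C^2(\overline\Omega)$ that is positive in $\Omega$, vanishes on $\partial\Omega$, and has no critical point in $\overline\Omega\setminus B$. Put $\varphi:=\tau(e^{n\vartheta}-1)$. For every $J$, (F) gives
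$$F(x,J+j^2\varphi)-F(x,J)\le\tau e^{n\vartheta}\big(-\lambda n^2|\nabla\vartheta|^2+C(n+1)\big)\le c_*\mathbb 1_B, \tag{16}$$
if first $n$ is chosen large and then $\tau>0$ small.

*Step 3: failure of convexity.* Fix $0\ne\chi\in C_c^\infty(\Omega_o\setminus\overline{B'})$ with $\chi\ge0$. For $T\ge0$ put
$$y:=y_\varepsilon+T\chi,\qquad w_\pm:=A(y\pm z),\qquad\bar w:=\tfrac12(w_++w_-).$$
Then $S(w_\pm)=y\pm z$ and $\bar w-A(y)=E(\cdot,j^2y_\varepsilon,j^2z)$. Apply (14) to $u=y+\varphi$, and use (15) and (16). We obtain
$$S(\bar w)\ge\tfrac12S(w_+)+\tfrac12S(w_-)+\varphi-C\varepsilon^{1/d},$$
with $C$ independent of $T$ and $\varepsilon$. Since $\int\varphi\,d\mu>0$, statement 3 fails for small $\varepsilon$.

Next fix $\varepsilon$ so small that $\varphi-C\varepsilon^{1/d}\ge c_2>0$ on $\operatorname{supp}\chi$. On that set, $S(w_\pm)=T\chi$ and $S(\bar w)\ge T\chi+c_2$. Off that set, $S(w_\pm)$ does not depend on $T$. The difference $w_+-w_-$ does not depend on $T$ either. Therefore
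$$\mathcal J(\bar w)-\tfrac12\mathcal J(w_+)-\tfrac12\mathcal J(w_-)\ge c_2\int_{\operatorname{supp}\chi}(T\chi-y_d)^+dx-C'-\frac\gamma8\|w_+-w_-\|_{L^2}^2 ,$$
with $C'$ independent of $T$. The right-hand side tends to $+\infty$ as $T\to\infty$, so statement 4 fails. □

Thus, without control constraints, no Tikhonov weight $\gamma$ can compensate for a lack of concavity of $F$. The last step amplifies a convexity defect as in [Pig20], but does so by varying the state while the target stays fixed.

## 5 Conclusion

For the quasilinear problems of Theorem 3, pointwise convexity of the solution operator comes from three sources only: the criterion of [HS21], affine equations, and a concave change of the unknown. For operators satisfying (F), concavity is the exact condition, and a single objective detects it.

The converses concern these two classes, with $d\ge2$ and unconstrained distributed sources; they are not statements about arbitrary ordered Banach spaces. Condition (G) is not needed for sufficiency, for the necessity of (C1), or in Theorem 9. We do not know whether it can be dropped from Theorem 3.

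## A Appendix

*Proof of Lemma 1.* We use the classical pseudodifferential parametrix of the formal adjoint $L^*$ [Hör85, Section 18.1]. It provides a compactly supported $g_0$, smooth away from $0$, such that $L^*g_0-\delta_0$ is smooth. Near $0$, and up to a smooth function, $g_0$ is the inverse Fourier transform of a symbol that equals $(a(0)\zeta\cdot\zeta)^{-1}$ for large $|\zeta|$, modulo a symbol of order $-3$. The difference $g-g_0$ solves the adjoint Dirichlet problem with smooth data, so it is smooth on $\overline U$ and vanishes on $\partial U$.

Regard the remainder as a symbol of order $-5/2$. The kernel estimates in [Ste93, Chapter VI, §4] give
$$|D^k(g-\Gamma)|\le C|x|^{5/2-d-k}\quad\text{whenever }d+k>5/2 .$$
The remaining case $d=2$, $k=0$ follows by integrating the gradient bound. □

*Proof of Lemma 2.* By the strong maximum principle and Hopf's lemma for strong solutions ([Bon67], [GT01, Chapter 9]), every non-zero $u\in Y(U)$ with $u\ge0$ and $Lu\ge0$ is positive in $U$ and has negative outer normal derivative. So $u$ is an interior point of the non-negative cone of $Y(U)$.

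Let $u$ be as in the lemma and let $L\phi\ge0$. Take the least $t\ge0$ with $\phi+tu\ge0$. If $t>0$, then $L(\phi+tu)$ is non-negative and non-zero. Hence $\phi+tu$ is an interior point of the cone, which contradicts minimality. Thus $\phi\ge0$.

Conversely, if $L^{-1}$ is isotone, take $u=L^{-1}1$. This is an interior point of the cone, so $\tilde L^{-1}1\ge0$ for all $\tilde L$ near $L$, which gives openness. Closedness follows from the continuity of inversion. □

## References

[Alb91] G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.*, 100:110–118, 1991.

[Bon67] J.-M. Bony. Principe du maximum dans les espaces de Sobolev. *C. R. Acad. Sci. Paris Sér. A*, 265:333–336, 1967.

[CCKS96] L. Caffarelli, M. G. Crandall, M. Kocan, and A. Święch. On viscosity solutions of fully nonlinear equations with measurable ingredients. *Comm. Pure Appl. Math.*, 49:365–397, 1996.

[CKLS99] M. G. Crandall, M. Kocan, P.-L. Lions, and A. Święch. Existence results for boundary problems for uniformly elliptic and parabolic fully nonlinear equations. *Electron. J. Differential Equations*, 1999(24):1–20, 1999.

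[CT09] E. Casas and F. Tröltzsch. First- and second-order optimality conditions for a class of optimal control problems with quasilinear elliptic equations. *SIAM J. Control Optim.*, 48:688–718, 2009.

[CW21] C. Christof and G. Wachsmuth. Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control. arXiv:2112.12018, 2021.

[DFP14] B. Devyver, M. Fraas, and Y. Pinchover. Optimal Hardy weight for second-order elliptic operator: an answer to a problem of Agmon. *J. Funct. Anal.*, 266:4422–4489, 2014.

[FI96] A. V. Fursikov and O. Yu. Imanuvilov. *Controllability of Evolution Equations*. Lecture Notes Series 34, Seoul National University, 1996.

[GT01] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[Hör85] L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.

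[HS21] M. Hintermüller and S.-M. Stengl. Vector-valued convexity of solution operators with application to optimal control problems. WIAS Preprint No. 2759, 2020, revised 2021.

[Jia08] L. Jiang. Convexity, translation invariance and subadditivity for $g$-expectations and related risk measures. *Ann. Appl. Probab.*, 18:245–258, 2008.

[Mig76] F. Mignot. Contrôle dans les inéquations variationnelles elliptiques. *J. Funct. Anal.*, 22:130–185, 1976.

[MP26] D. Mukherjee and A. A. Panda. Supermodularity and robust optimization in elliptic PDEs. arXiv:2611.02573, 2026.

[Pig20] D. Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. arXiv:2002.04485, 2020.

[Ste93] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[Win09] N. Winter. $W^{2,p}$ and $W^{1,p}$-estimates at the boundary for solutions of fully nonlinear, uniformly elliptic equations. *Z. Anal. Anwend.*, 28:129–164, 2009.
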